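# Variable bandwidth kernel regression beyond the optimal local bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model $Y_i=g(i/n)+\varepsilon_i$ with i.i.d. errors of finite variance, $g\in C^k$, data extending beyond the estimation interval, and a compactly supported kernel of order $k$. Müller and Stadtmüller (1987) showed that consistently estimated local bandwidths do as well as those minimizing the asymptotic mean squared error. We construct data-based local bandwidths that do better. Within the usual range $[r,s]\,n^{-1/(2k+1)}$ they are asymptotically as good as the best bandwidth function for the observed sample, and their limiting integrated mean squared error is strictly below that of the optimal local bandwidth. If the range is widened downward, the error is $o(n^{-2k/(2k+1)})$ for every fixed $g$. For continuous kernels, under moment and nondegeneracy conditions, we show that the rate of the best bandwidth function is determined by a Gaussian persistence exponent. For the Epanechnikov kernel and $g\in C^2$, every estimator is matched by a local bandwidth rule up to an additive $O(n^{-1.002})$ in mean squared error.

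*Key words and phrases.* Kernel regression, local bandwidths, oracle bandwidth, saturation, invariance principle, persistence exponent.

## 1. Introduction

This paper asks how much a kernel estimator can gain from a bandwidth that depends on both the location and the data. Let $J$ be a compact interval containing $[0,1]$ in its interior. We observe

$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n\in J, \tag{1.1}$$

where $\varepsilon_i$, $i\in\mathbb Z$, are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$. Throughout, $k\ge2$ and $g\in C^k(J)$. The kernel $K$ vanishes outside $[-1,1]$, is Lipschitz on $[-1,1]$, and satisfies

$$\int K=1,\qquad \int u^jK(u)\,du=0\quad(0<j<k),\qquad \beta:=\frac{(-1)^k}{k!}\int u^kK(u)\,du\ne0 .$$

Jumps at $\pm1$ are allowed unless we call $K$ continuous. The estimator is

$$\hat g(t,b)=\frac1{nb}\sum_iK\Big(\frac{t-t_i}{b}\Big)Y_i . \tag{1.2}$$

Its integrated squared error (ISE) and the mean of the ISE (IMSE) are taken over $[0,1]$. We write $h_n=n^{-1/(2k+1)}$ and $N_n=nh_n=n^{2k/(2k+1)}$.

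For smooth kernels, Müller and Stadtmüller (1987) proved that $N_n^{1/2}(\hat g(t,\tau h_n)-g(t))$ converges, as a process in $\tau\in[r,s]\subset(0,\infty)$, to

$$V_t(\tau)=\frac\sigma\tau\int K(u/\tau)\,dW(u)+\tau^k\beta g^{(k)}(t), \tag{1.3}$$

where $W$ is a two-sided Wiener process. They deduced that the minimizer of $EV_t(\tau)^2$ may be replaced by any consistent estimate of it. The resulting level of $N_n\,\mathrm{IMSE}$ is

$$Q^*(r,s)=\int_0^1\min_{r\le\tau\le s}EV_t(\tau)^2\,dt . \tag{1.4}$$

Their results on the IMSE require either a truncated loss, or the rectangular kernel and four moments.

The level (1.4) is optimal only among nonrandom bandwidths. Let $\mathcal B_n=[\underline b_n,\bar b_n]$ with $\bar b_n\to0$. A *rule* is a measurable function of $t$ and the data with values in $\mathcal B_n$. The error of every rule at $t$ is at least

$$D_n(t)=\inf_{b\in\mathcal B_n}|\hat g(t,b)-g(t)| , \tag{1.5}$$

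and $\int_0^1D_n^2$ is the ISE of the best bandwidth function for the observed sample. To approach this bound we take a pilot estimator $\tilde g$ and put

$$\hat b_t=\operatorname*{arg\,min}_{b\in\mathcal B_n}|\hat g(t,b)-\tilde g(t)| . \tag{1.6}$$

For continuous $K$ we use the largest minimizer. Otherwise we accept any measurable choice that comes within $1/n$ of the infimum. A fully data-based pilot is given in Section 2.

In Section 3 we show that for $\mathcal B_n=[rh_n,sh_n]$ this rule interchanges the minimum and the expectation in (1.4):

$$N_n\,\mathrm{IMSE}\ \to\ Q(r,s):=\int_0^1E\min_{r\le\tau\le s}V_t(\tau)^2\,dt\ <\ Q^*(r,s). \tag{1.7}$$

No rule with this range has a smaller limit (Theorem 3.1). The loss is not truncated, and no assumptions beyond those above are needed. If $\underline b_n/h_n\to0$ and $\bar b_n\ge h_n$, the IMSE is $o(N_n^{-1})$ for each fixed $g$ (Corollary 3.1).

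In Section 4 we determine how far the error can be reduced. The process $Z(y)=e^{-y/2}\int K(ue^{-y})\,dW(u)$ is stationary. Its persistence exponent $\theta$ is defined by

$$q_\delta(T)=P(Z\ge-\delta\text{ on }[0,T]),\qquad \theta_\delta=\liminf_{T\to\infty}\frac{-\log q_\delta(T)}T,\qquad \theta=\sup_{\delta>0}\theta_\delta . \tag{1.8}$$

Suppose that $\bar b_n\ge h_n$, $n\underline b_n\to\infty$ and $\Lambda_n:=h_n/\underline b_n\to\infty$. Theorem 4.1 gives

$$E\int_0^1D_n(t)^2\,dt=N_n^{-1}\Lambda_n^{-\theta+o(1)}, \tag{1.9}$$

provided that $K$ is continuous, $\int K(u)|u|^{-1/2}du\ne0$, $g^{(k)}\not\equiv0$ on $[0,1]$, and $E|\varepsilon_1|^p<\infty$ for some $p\ge\max(2,2\theta)$. For continuous $K$, the mean squared error of (1.6) exceeds that of its pilot by at most $ED_n(t)^2$. These facts determine the smoothness up to which a kernel of order $k$ can be rate optimal (Corollary 4.1).

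In Section 5 we prove that $\theta=1/4$ for the triangular kernel and $\theta>0.253$ for the Epanechnikov kernel. With $\underline b_n=n^{-1}\log n$, these second order kernels therefore attain the rate $n^{-2\alpha/(2\alpha+1)}$ for every Hölder index $\alpha>2$. Section 6 discusses the scope of the results.

The use of a limit process in the bandwidth goes back to Krieger and Pickands (1981) and Abramson (1982). Later local selectors, such as those of Staniswalis (1989), Brockmann, Gasser and Herrmann (1993) and Fan, Hall, Martin and Patil (1996), aim at a nonrandom optimal bandwidth function. Lepski, Mammen and Spokoiny (1997) obtain adaptive rates for smoothness up to the order of the kernel. Closer to our theme, Hall (1993) found that an asymptotically random plug-in bandwidth can be preferable to a consistent one, and Cheng and Hall (2002) reduced the variance by a constant factor with bandwidths depending on residuals. Hazelton (1998) and Sain and Scott (2002) use bandwidths that annihilate the bias where a density is convex. Devroye and Lugosi (2000) showed that the best variable bandwidth density estimate cannot in general be tracked in $L_1$. Our gain comes instead from sign changes of the stochastic error as the bandwidth varies, and needs no shape condition. Choosing a global bandwidth by comparison with a better estimate is the double kernel method of Devroye (1989).

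On the probabilistic side, decompositions into blocks of scales were used for persistence of random polynomials by Dembo, Poonen, Shao and Zeitouni (2002), and under finite variance by Ghosal and Mukherjee (2024). Aurzada and Dereich (2013) treat integrated random walks with exponential moments. Feldheim, Feldheim and Mukherjee (2021) study existence and continuity of Gaussian persistence exponents. We prove the estimates needed here directly, since our weights may change sign and the probability has to be controlled jointly with the loss.

## 2. Auxiliary results

Write $\|g\|_m=\max_{j\le m}\sup_J|g^{(j)}|$. Replacing the sum in $E\hat g(t,b)$ by an integral costs at most the total variation of $u\mapsto K(u)g(t-bu)$ divided by $nb$. Taylor's formula then gives, uniformly in $t\in[0,1]$ as $b\to0$,

$$E\hat g(t,b)-g(t)=b^k\big(\beta g^{(k)}(t)+o(1)\big)+O\big(1/(nb)\big). \tag{2.1}$$

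The left side is also bounded in absolute value by $C(b^k+1/(nb))$, where $C$ depends only on $K$ and $\|g\|_k$.

**Lemma 2.1.** *For any pilot,*

$$D_n(t)\le|\hat g(t,\hat b_t)-g(t)|\le D_n(t)+2|\tilde g(t)-g(t)|+1/n. \tag{2.2}$$

*If $K$ is continuous, then*

$$|\hat g(t,\hat b_t)-g(t)|\le\max\{D_n(t),\,|\tilde g(t)-g(t)|\}. \tag{2.3}$$

*Proof.* By (1.6), $|\hat g(t,\hat b_t)-\tilde g(t)|\le D_n(t)+|\tilde g(t)-g(t)|+1/n$, which gives (2.2). For continuous $K$ the values $\hat g(t,b)$, $b\in\mathcal B_n$, form a compact interval, and $\hat g(t,\hat b_t)$ is its point nearest to $\tilde g(t)$. This point lies between $\tilde g(t)$ and the point of the interval nearest to $g(t)$. □

Our pilot is a standard hold-out estimator [compare Wegkamp (2003)]. Use only the $t_i\in[0,1]$. For $d\in\{1,2,4,\dots\}$ with $d\le n^{1/4}$, let $\pi_d$ be the least squares polynomial of degree at most $d$ fitted to the observations with odd index. Let $\hat d$ minimize the residual sum of squares over the even indices. We call $\tilde g=\pi_{\hat d}$ the *polynomial pilot*.

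For $\alpha=m+\alpha_0>k$, with $m$ an integer and $0<\alpha_0\le1$, let $\mathcal H(\alpha,L)$ consist of the $g$ with $\|g\|_m\le L$ and $|g^{(m)}(t)-g^{(m)}(t')|\le L|t-t'|^{\alpha_0}$ on $J$.

**Lemma 2.2.** *The polynomial pilot has $\mathrm{IMSE}=o(N_n^{-1})$ for each $g\in C^k(J)$, and $\mathrm{IMSE}=O(n^{-2\alpha/(2\alpha+1)})$ uniformly over each $\mathcal H(\alpha,L)$.*

*Proof.* Let $\|f\|_o^2=(2/n)\sum_{i\text{ odd}}f(t_i)^2$, and define $\|\cdot\|_e$ and $\langle\cdot,\cdot\rangle_e$ in the same way with even $i$. For a polynomial $f$ of degree at most $d$, the Legendre expansion gives $\sup_{[0,1]}f^2\le(d+1)^2\int_0^1f^2$. Moreover $f^2$ has at most $2d$ monotone pieces. Hence $\|f\|_o^2$ and $\|f\|_e^2$ both equal $(1+O(d^3/n))\int_0^1f^2$. The three norms are thus uniformly equivalent for $d\le n^{1/4}$ and large $n$.

Let $\pi_d^*$ be the best uniform approximation of degree $d$ to $g$ on $[0,1]$, with error $e_d$. Since $\pi_d$ is a projection, $E\|\pi_d-\pi_d^*\|_o^2\le2e_d^2+2\sigma^2(d+1)/n$. So the expected squared error of $\pi_d$ is at most $C(e_d^2+d/n)$, both in $L^2[0,1]$ and in $\|\cdot\|_e$.

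Fix $d$ and put

$$M=\max_{d'}\frac{|\langle\varepsilon,\pi_{d'}-\pi_d\rangle_e|}{\|\pi_{d'}-\pi_d\|_e},\qquad 0/0=0 .$$

Conditioning on the odd observations gives $EM^2\le C(\log n)/n$. By the definition of $\hat d$,

$$\|\pi_{\hat d}-g\|_e^2-\|\pi_d-g\|_e^2\le2M\big(\|\pi_{\hat d}-g\|_e+\|\pi_d-g\|_e\big).$$

Therefore $\|\pi_{\hat d}-\pi_d\|_e\le2\|\pi_d-g\|_e+2M$, and the equivalence of norms yields

$$\mathrm{IMSE}(\tilde g)\le C\min_d\,(e_d^2+d/n)+C(\log n)/n .$$

By Jackson's theorem [DeVore and Lorentz (1993), Chapter 7], $e_d=o(d^{-k})$ for $g\in C^k$, and $e_d\le Cd^{-\alpha}$ on $\mathcal H(\alpha,L)$. In the first case take $d$ within a factor $2$ of $a/h_n$, let $n\to\infty$, and then let $a\to0$. In the second take $d$ of order $n^{1/(2\alpha+1)}$. □

We next express the stochastic error through partial sums. Put $x=nt$ and

$$\zeta(N)=\frac1{\sigma\sqrt N}\sum_iK\Big(\frac{x-i}N\Big)\varepsilon_i ,$$

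so that $\hat g(t,N/n)-E\hat g(t,N/n)=\sigma N^{-1/2}\zeta(N)$. For $A\ge1$ and $|u|\le1$ let

$$w_A(u)=\frac1{\sigma\sqrt A}\sum_{0\le x-i\le Au}\varepsilon_i\quad(u\ge0),\qquad w_A(u)=\frac{-1}{\sigma\sqrt A}\sum_{Au\le x-i<0}\varepsilon_i\quad(u<0).$$

From now on $\|\cdot\|$ is the supremum norm on $[-1,1]$. For $0<v\le1$ define

$$\mathcal K_vw=K(1)w(v)-K(-1)w(-v)-\int_{-1}^1K'(u)w(vu)\,du .$$

Integration by parts shows that $\mathcal K_vw=\int K(u/v)\,dw(u)$ for the paths used below. With $\kappa=|K(1)|+|K(-1)|+\int_{-1}^1|K'|$ we have

$$|\mathcal K_vw|\le\kappa\|w\|,\qquad \zeta(Av)=v^{-1/2}\mathcal K_vw_A,\qquad Z(\log v)=v^{-1/2}\mathcal K_vW . \tag{2.4}$$

**Lemma 2.3.** *Suppose $E|\varepsilon_1|^p<\infty$ for some $p\ge2$. Then $\{\|w_A\|^p:A\ge1,\ x\in\mathbb R\}$ is uniformly integrable. If $\Phi$ is measurable, continuous in the supremum norm and bounded by $C(1+\|w\|^p)$, then $E\Phi(w_A)\to E\Phi(W)$ as $A\to\infty$, uniformly in $x$. For measurable open sets $G$, $\liminf_{A\to\infty}\inf_xP(w_A\in G)\ge P(W\in G)$.*

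*Proof.* The inequalities of Doob and Marcinkiewicz–Zygmund give $E\|w_A\|^q\le C_qE|\varepsilon_1/\sigma|^q$ for $q\ge2$. Split $\varepsilon_i$ into a bounded centered part and a centered part of small $L^p$ norm. Applying the bound with $q=2p$ to the first part and $q=p$ to the second proves uniform integrability. Changing $x$ shifts the jump times by at most $1/A$. The remaining claims therefore follow from Donsker's theorem [Billingsley (1968)] for the two independent halves of $w_A$. □

**Lemma 2.4.** *For every kernel $K$ we have $\theta>0$.*

*Proof.* For $y\ge0$,

$$EZ(0)Z(y)=e^{-y/2}\int K(u)K(ue^{-y})\,du=O(e^{-y/2}). \tag{2.5}$$

Let $v_0=\int K^2$. For large $y_0$ and all $m$, the covariance matrix of $(Z(y_0),\dots,Z(my_0))$ has its eigenvalues in $[0.9v_0,1.1v_0]$. The density of this vector is then at most $(11/9)^{m/2}$ times that of $m$ independent $\mathcal N(0,1.1v_0)$ variables. For small $\delta$ it follows that $q_\delta(my_0)\le(0.6\sqrt{11/9})^m\le0.7^m$. □

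We also use two Gaussian inequalities. If $f(0)=0$ and $\mathcal E(f):=\int f'^2<\infty$, the Cameron–Martin formula and Hölder's inequality give, for measurable $G$ and $0<\delta<1$,

$$P(W\in G)\le P(W-f\in G)^{1-\delta}\exp\big(\mathcal E(f)/(2\delta)\big) \tag{2.6}$$

[compare Aurzada and Dereich (2013), Proposition 3.1]. By the inequality of Slepian (1962), the probability that a continuous centered Gaussian process stays above a given boundary does not decrease if its covariances are increased and its variances kept fixed. In particular, if the covariances are nonnegative, such events on different time intervals are positively correlated.

## 3. Asymptotic behavior for bandwidths of the usual order

In this section $\hat b_t$ is the rule (1.6) with the polynomial pilot. Only the standing assumptions of Section 1 are used.

**Theorem 3.1.** *Let $0<r<s<\infty$ and $\mathcal B_n=[rh_n,sh_n]$.*

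(i) *Both $N_n\int_0^1(\hat g(t,\hat b_t)-g(t))^2dt$ and $N_n\int_0^1D_n(t)^2dt$ converge to $Q(r,s)$ in $L^1$.*

(ii) *We have $0<Q(r,s)<Q^*(r,s)$, and $Q(r,s)\to0$ as $r\to0$.*

**Remarks.** (i) It follows that $N_n\,\mathrm{IMSE}\to Q(r,s)$, and that no rule with values in $\mathcal B_n$ has a smaller lower limit.

(ii) It also follows that

$$\frac{\mathrm{ISE}(\hat g(\cdot,\hat b_\cdot))}{\inf_{b(\cdot)}\mathrm{ISE}(\hat g(\cdot,b(\cdot)))}\to_p1,$$

where the infimum is over all measurable $b:[0,1]\to\mathcal B_n$.

*Proof.* (i) Put $A=sN_n$. By (2.1) and (2.4),

$$N_n^{1/2}D_n(t)=\inf_{r\le\tau\le s}\big|\sigma s^{1/2}\tau^{-1}\mathcal K_{\tau/s}w_A+\tau^k\beta g^{(k)}(t)\big|+o(1),$$

where the remainder has a nonrandom bound that is uniform in $t$. The infimum is a Lipschitz functional of $w_A$. When $w_A$ is replaced by $W$, it has the law of $\min_\tau|V_t(\tau)|$. By Lemma 2.3 the variables $N_nD_n(t)^2$ are uniformly integrable in $(n,t)$, and their means converge to $E\min_\tau V_t(\tau)^2$. Hence $N_nE\int D_n^2\to Q(r,s)$.

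The variables $D_n(t)$ and $D_n(t')$ are independent if $|t-t'|>2sh_n$. So $\int_0^1\min(N_nD_n^2,M)\,dt$ has variance at most $4sh_nM^2$. Together with uniform integrability, this gives $N_n\int D_n^2\to Q(r,s)$ in $L^1$. By (2.2) and Lemma 2.2, $\mathrm{ISE}^{1/2}-(\int D_n^2)^{1/2}$ has second moment $o(N_n^{-1})$, and (i) follows.

(ii) Fix $t$, and let $\tau^*$ minimize $EV_t(\tau)^2$ on $[r,s]$. The functions $K(\cdot/r)$ and $K(\cdot/s)$ have different supports and are linearly independent. Thus $(V_t(r),V_t(s))$ is nondegenerate normal, and its coordinates have opposite signs with positive probability. On that event continuity gives $\min_\tau V_t(\tau)^2=0$, whereas $V_t(\tau^*)\ne0$ almost surely. This proves $Q<Q^*$.

Adding to $W$ a function with slope $c$ on $[-s,s]$ adds $\sigma c$ to $V_t$. By (2.6), therefore, $P(\min_\tau V_t(\tau)\ge1)>0$. This proves $Q>0$.

Finally, Lemma 2.4, stationarity and symmetry show that for some $\delta>0$, almost surely, $Z$ takes values above $\delta$ and below $-\delta$ at arbitrarily large negative times. Since

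$$\tau^{1/2}V_t(\tau)=\sigma Z(\log\tau)+\tau^{k+1/2}\beta g^{(k)}(t),$$

the process $V_t$ has a zero in $(0,s]$ almost surely. Dominated convergence, with bound $V_t(s)^2$, gives $Q(r,s)\to0$ as $r\to0$. □

**Corollary 3.1.** *If $\underline b_n/h_n\to0$ and $\bar b_n\ge h_n$, then $N_n\,\mathrm{IMSE}(\hat g(\cdot,\hat b_\cdot))\to0$ for each $g\in C^k(J)$.*

**Remark.** The level of the untruncated optimal local bandwidth, $\int_0^1\inf_{\tau>0}EV_t(\tau)^2dt$, is a positive multiple of $\int_0^1|g^{(k)}|^{2/(2k+1)}$. Unless $g^{(k)}\equiv0$ on $[0,1]$, the ratio of $N_n\,\mathrm{IMSE}$ to this level thus tends to $0$.

*Proof.* For each $r<1$ the range eventually contains $[rh_n,h_n]$, so $\limsup N_nE\int D_n^2\le Q(r,1)$. Let $r\to0$ and use (2.2) and Lemma 2.2. □

## 4. The best rate attainable by local bandwidth choice

For continuous $K$, the error $D_n(t)$ vanishes unless $\hat g(t,b)-g(t)$ keeps one sign over the whole range. We bound the probability of this event from both sides by cutting the range into blocks with a large fixed ratio $\lambda$.

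For a function $w$ on $[-1,1]$, let $w^{\rm in}$ agree with $w$ on $[-1/\lambda,1/\lambda]$ and be continued on each side by its value at the endpoint. Put $w^{\rm out}=w-w^{\rm in}$ and $Sw(u)=\lambda^{1/2}w(u/\lambda)$. Then

$$\|w^{\rm in}\|=\lambda^{-1/2}\|Sw\|,\qquad \|w^{\rm out}\|\le2\|w\|,\qquad Sw_B=w_{B/\lambda}.$$

The path $w_B^{\rm out}$ depends only on the errors with $B/\lambda<|x-i|\le B$. Given $\delta>0$, define

$$\Gamma(w)=\kappa^{-1}\lambda^{1/2}\sup_{1/\lambda\le v\le1}\big(-\mathcal K_vw-\delta v^{1/2}\big)_+ .$$

This functional is Lipschitz in the supremum norm, and (2.4) gives

$$|\Gamma(w)-\Gamma(w^{\rm out})|\le\|Sw\| . \tag{4.1}$$

For $z\ge0$, the inequality $\Gamma(w)\le z$ is equivalent to

$$v^{-1/2}\mathcal K_vw\ge-\delta-\kappa z(\lambda v)^{-1/2}\qquad\text{for all }v\in[1/\lambda,1]. \tag{4.2}$$

**Lemma 4.1.** *Let $E|\varepsilon_1|^p<\infty$ with $p\ge2$, and let $0<\gamma<\min(\theta,p/2)$. There are $\delta,A_0,C>0$ such that for all $x$ and all $A_0\le A\le B$,*

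$$u(B):=E\big[(1+\|w_B\|^p)\,\mathbf 1\{\zeta\ge-\delta\text{ on }[A,B]\}\big]\le C(A/B)^\gamma .$$

*Proof.* Choose $\gamma<\gamma_1<\gamma_2<\min(\theta,p/2)$, and then $\delta\le\kappa$ with $\theta_{2\delta}>\gamma_2$. Thus $q_{2\delta}(T)\le Ce^{-\gamma_2T}$ for all $T\ge0$. Put

$$\Phi(w)=\frac{1+2^p\|w^{\rm out}\|^p}{1+\Gamma(w^{\rm out})^p}.$$

Let $B\ge\lambda A$ and $R=\|w_{B/\lambda}\|$. If $\zeta\ge-\delta$ on $[B/\lambda,B]$, then $\Gamma(w_B)=0$, and (4.1) gives $\Gamma(w_B^{\rm out})\le R$. In that case

$$1+\|w_B\|^p\le1+2^p\|w_B^{\rm out}\|^p+2^p\lambda^{-p/2}R^p\le(1+R^p)\big(\Phi(w_B)+2^p\lambda^{-p/2}\big).$$

The variable $\Phi(w_B)$ is independent of the errors with $|x-i|\le B/\lambda$. These errors determine $R$ and the values of $\zeta$ on $[A,B/\lambda]$. Hence

$$u(B)\le\big(E\Phi(w_B)+2^p\lambda^{-p/2}\big)\,u(B/\lambda). \tag{4.3}$$

We now bound $E\Phi(W)$, with constants that do not depend on $\lambda$. If $\Gamma(W)\le z$ with $z\ge1$, then (4.2) gives $Z(\log v)\ge-2\delta$ for $(\kappa z/\delta)^2/\lambda\le v\le1$. By stationarity,

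$$P(\Gamma(W)\le z)\le C(z^2/\lambda)^{\gamma_2};$$

this bound is trivial when the interval is empty. Summing over $z=2^j$ and using $2\gamma_2<p$, we obtain $E(1+\Gamma(W)^p)^{-1}\le C\lambda^{-\gamma_2}$. By (4.1),

$$\Phi(W)\le\frac{2^p(1+4^p\|W\|^p)(1+\|SW\|^p)}{1+\Gamma(W)^p}.$$

Since $SW$ is again a Wiener process, each moment of the numerator is bounded uniformly in $\lambda$. Hölder's inequality with exponent $\gamma_2/\gamma_1$ gives $E\Phi(W)\le C\lambda^{-\gamma_1}$.

Fix $\lambda$ so large that $E\Phi(W)+2^p\lambda^{-p/2}<\lambda^{-\gamma}$. By Lemma 2.3 there is $A_0$ such that the factor in (4.3) is at most $\lambda^{-\gamma}$ for all $B\ge A_0$ and all $x$. Iterate (4.3) until the argument lies in $[A,\lambda A)$, where $u\le1+\sup_{B,x}E\|w_B\|^p<\infty$. □

For the opposite bound we need the number $m_K=\int K(u)|u|^{-1/2}du$. It is positive for every nonnegative kernel.

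**Lemma 4.2.** *Let $m_K\ne0$ and $\gamma>\theta$. There are $\delta\in(0,1)$, $\lambda>1$ and $c,M_1,A_0>0$ such that for all $x$, all $A\ge A_0$ and $B=A\lambda^m$, $m\ge1$,*

$$P\big(\zeta\ge\delta\text{ on }[A,B],\ \|w_B\|\le M_1\big)\ge c(A/B)^\gamma .$$

*Proof.* Fix $\theta<\gamma_0<\gamma_1<\gamma$ and $a>0$ with $\gamma_0<(1-2a)\gamma_1$.

*Step 1: a single block.* We claim that there is $M$ such that, for every $\delta>0$, there are arbitrarily large $\lambda$ with

$$P(W\in G)\ge\lambda^{-\gamma_1},\qquad G:=\{w:\|w^{\rm out}\|<2M,\ \Gamma(w^{\rm out})<M\}. \tag{4.4}$$

Let $R_l=e^{-l/2}\sup_{|u|\le e^l}|W(u)|$ and $\xi_0=R_0$. For $l\ge1$ put

$$\xi_l=e^{-l/2}\max_{\pm}\sup_{e^{l-1}\le u\le e^l}|W(\pm u)-W(\pm e^{l-1})| .$$

The $\xi_l$ are independent, identically distributed for $l\ge1$, and have Gaussian tails. Since $R_l\le e^{-1/2}R_{l-1}+\xi_l$, Young's inequality gives $\sum_{l\le T}R_l^2\le C\sum_{l\le T}\xi_l^2$. By the exponential Chebyshev inequality there is $C_1$ such that

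$$P\Big(\sum_{l=0}^TR_l^2>C_1T\Big)\le e^{-\gamma_0T}\qquad\text{for all integers }T\ge1 .$$

As $\theta_\delta\le\theta<\gamma_0$, there are arbitrarily large integers $T$ with $q_\delta(T)\ge2e^{-\gamma_0T}$. For such $T$, with probability at least $e^{-\gamma_0T}$, we have both $Z\ge-\delta$ on $[0,T]$ and $\sum_{l\le T}R_l^2\le C_1T$. On that event there are integers $l_0\in[0,aT]$ and $l_1\in[(1-a)T,T]$ with

$$R_{l_0},\,R_{l_1}<M:=(2C_1/a)^{1/2}.$$

Some fixed pair $(l_0,l_1)$ accounts for probability at least $(T+1)^{-2}e^{-\gamma_0T}$. For large $T$ this exceeds $\lambda^{-\gamma_1}$, where $\lambda=e^{l_1-l_0}\ge e^{(1-2a)T}$. Brownian scaling by $e^{l_1}$ now gives

$$P\big(\Gamma(W)=0,\ \|W\|<M,\ \|SW\|<M\big)\ge\lambda^{-\gamma_1}.$$

By (4.1) this implies (4.4).

*Step 2: a periodic shift.* Choose $\eta\in(0,1/2)$ so small that

$$\int|K(u)|\,|u|^{-1/2}(|u|^{-\eta}-1)\,du\le|m_K|/2 .$$

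Define

$$\psi(y)=\delta+3\kappa M\exp\big(-\eta\operatorname{dist}(y,\mathbb Z\log\lambda)\big),\qquad H(u)=\frac4{m_K}\int_0^u|z|^{-1/2}\psi(\log|z|)\,dz .$$

The periodicity of $\psi$ gives $SH=H$. As $\log\psi$ has Lipschitz constant $\eta$, we have $|\psi(y+\log|u|)/\psi(y)-1|\le|u|^{-\eta}-1$ for $0<|u|\le1$. Therefore, for $1/\lambda\le v\le1$,

$$v^{-1/2}\mathcal K_vH=\frac4{m_K}\int K(u)|u|^{-1/2}\psi(\log v+\log|u|)\,du\ge2\psi(\log v)\ge2\delta+6\kappa M(\lambda v)^{-1/2}. \tag{4.5}$$

Furthermore,

$$\mathcal E(H^{\rm out})=32m_K^{-2}\int_0^{\log\lambda}\psi^2\le C_2(\delta^2\log\lambda+1),$$

with $C_2$ independent of $\delta$ and $\lambda$. Membership in $G$ depends only on the outer part of a path. Hence (2.6) and (4.4) give

$$P(W-H\in G)^{1-\delta}\ge\lambda^{-\gamma_1-C_2\delta/2}\,e^{-C_2/(2\delta)}.$$

Fix $\delta\in(0,1)$ with $\gamma_1+C_2\delta/2<(1-\delta)\gamma$. Then fix $\lambda\ge4$ satisfying (4.4) and so large that $P(W-H\in G)>\lambda^{-\gamma}$.

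*Step 3: joining the blocks.* Put $f_j=w_{A\lambda^j}-H$, so that $Sf_j=f_{j-1}$. The events

$$F_0=\{\|f_0\|<4M\},\qquad F_j=\{f_j\in G\},\quad1\le j\le m,$$

depend on disjoint sets of errors. The set $G$ is open, and $H$, being continuous with $H(0)=0$, lies in the support of Wiener measure. For large $A$, Lemma 2.3 therefore gives $P(F_0)\ge c>0$ and $P(F_j)\ge\lambda^{-\gamma}$, uniformly in $x$. The intersection of these events has probability at least $c(A/B)^\gamma$.

On the intersection, induction gives $\|f_j\|\le\lambda^{-1/2}\|f_{j-1}\|+2M\le4M$. By (4.1), $\Gamma(f_j)\le M+4M$. Adding (4.2) and (4.5) yields

$$\zeta(A\lambda^jv)=v^{-1/2}\mathcal K_v(f_j+H)\ge\delta,\qquad 1/\lambda\le v\le1,\quad 1\le j\le m .$$

Finally, $\|w_B\|\le M_1:=4M+\|H\|$. □

**Theorem 4.1.** *Let $K$ be continuous, $\bar b_n\ge h_n$, $n\underline b_n\to\infty$ and $\Lambda_n=h_n/\underline b_n\to\infty$.*

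(i) *Suppose $E|\varepsilon_1|^p<\infty$ with $p\ge2$, and let $0<\gamma<\min(\theta,p/2)$. For large $n$ and all $t\in[0,1]$ we have $ED_n(t)^2\le CN_n^{-1}\Lambda_n^{-\gamma}$. Consequently, for every pilot,*

$$E\big(\hat g(t,\hat b_t)-g(t)\big)^2\le E\big(\tilde g(t)-g(t)\big)^2+CN_n^{-1}\Lambda_n^{-\gamma}. \tag{4.6}$$

*The constant $C$ and the threshold for $n$ depend on $g$ only through a bound on $\|g\|_k$.*

(ii) *Suppose $m_K\ne0$ and $g^{(k)}\not\equiv0$ on $[0,1]$, and let $\gamma>\theta$. There is $c>0$ such that for large $n$, every rule has*

$$\mathrm{IMSE}\ge E\int_0^1D_n(t)^2\,dt\ge cN_n^{-1}\Lambda_n^{-\gamma}.$$

**Remark.** If $\theta\le p/2$, the two parts combine to give (1.9). The exponent is then the same for all error distributions with $p$ moments. Part (ii) also applies to rules that use knowledge of $g$.

*Proof.* Put $A=n\underline b_n=N_n/\Lambda_n$ and

$$X(N)=\sigma^{-1}N^{1/2}\big(\hat g(t,N/n)-g(t)\big).$$

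(i) By the bound following (2.1),

$$|X(N)-\zeta(N)|\le C\big((N/N_n)^{k+1/2}+N^{-1/2}\big).$$

Take $\delta$ from Lemma 4.1, and let $B=aN_n$ with a small fixed $a\in(0,1)$. For large $n$ we then have $|X-\zeta|\le\delta$ on $[A,B]$.

If $D_n(t)>0$, the continuous function $X$ has no zero on $[A,B]$. So either $\zeta\ge-\delta$ or $-\zeta\ge-\delta$ throughout $[A,B]$. Moreover,

$$D_n(t)^2\le\sigma^2X(B)^2/B\le C(1+\|w_B\|^p)/B .$$

Lemma 4.1, applied to the errors $\varepsilon_i$ and to $-\varepsilon_i$, gives $ED_n(t)^2\le CB^{-1}(A/B)^\gamma$. This is the first claim, and (4.6) follows from (2.3).

(ii) After changing the sign of the data if necessary, $\beta g^{(k)}$ is bounded below by a positive constant on a subinterval $I$ of $[0,1]$. Take $\delta,\lambda,M_1$ from Lemma 4.2. By (2.1) there is $c_1>0$ such that, for large $n$, $t\in I$ and $A\le N\le n\bar b_n$,

$$X(N)\ge\zeta(N)+c_1(N/N_n)^{k+1/2}-\delta/2 . \tag{4.7}$$

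Let $B=A\lambda^m\in[M_3N_n,\lambda M_3N_n)$, with $M_3\ge1$ chosen below, and let $F$ be the event in Lemma 4.2.

For $N\ge B$, let $\zeta^o(N)$ be the part of $\zeta(N)$ coming from the errors with $|x-i|>B$. It is independent of $F$, and $|\zeta(N)-\zeta^o(N)|\le\kappa\|w_B\|$. For $2^{j-1}B\le N\le2^jB$, (2.4) gives $|\zeta^o(N)|\le3\kappa\|w_{2^jB}\|$. Summing over $j$ shows that $\sup_{N\ge B}B|\zeta^o(N)|/N$ has second moment bounded independently of $B$ and $x$. Hence there is $M_2$, not depending on $M_3$, such that

$$F'=F\cap\{\zeta(N)\ge-M_2N/B\text{ for all }N\ge B\}$$

has probability at least $P(F)/2$. Choose $M_3$ with $c_1M_3^{k+1/2}\ge M_2+2$.

On $F'$, (4.7) gives $X(N)\ge\delta/2$ for the admissible $N\le B$, and $X(N)\ge N/B$ for the admissible $N\ge B$. In both cases $\hat g(t,N/n)-g(t)\ge\sigma\delta/(2\sqrt B)$. Thus

$$ED_n(t)^2\ge cB^{-1}(A/B)^\gamma\ge c'N_n^{-1}\Lambda_n^{-\gamma},\qquad t\in I .$$

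Integration over $I$ completes the proof. □

Let $\mathcal R_n$ be the minimax IMSE over $\mathcal H(\alpha,L)$ among all estimators, and let $\mathcal R_n^K$ be the minimax IMSE among the estimators (1.2) supplied with a rule. Put

$$\theta^*(\alpha)=\frac{\alpha-k}{k(2\alpha+1)} .$$

**Corollary 4.1.** *Let $K$ be continuous, $\alpha>k$, $\underline b_n=n^{-1}\log n$ and $\bar b_n\ge h_n$.*

(i) *If $\theta>\theta^*(\alpha)$, the rule (1.6) with the polynomial pilot has $\mathrm{IMSE}=O(n^{-2\alpha/(2\alpha+1)})$ uniformly over $\mathcal H(\alpha,L)$. If in addition the errors are normal, then $\mathcal R_n^K/\mathcal R_n\to1$.*

(ii) *If $\theta<\theta^*(\alpha)$ and $m_K\ne0$, then $\mathcal R_n^K=n^{-2k(1+\theta)/(2k+1)+o(1)}$, and the same rule attains this rate.*

**Remark.** As $\alpha\to\infty$, $\theta^*(\alpha)$ increases to $1/(2k)$. So a continuous kernel with $m_K\ne0$ attains the rate $n^{-2\alpha/(2\alpha+1)}$ for all $\alpha>k$ if and only if $\theta\ge1/(2k)$.

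*Proof.* Here $\Lambda_n=N_n/\log n$, and

$$\frac{2k}{2k+1}\big(1+\theta^*(\alpha)\big)=\frac{2\alpha}{2\alpha+1}.$$

Since $\theta^*(\alpha)<1$, Theorem 4.1 may be used with $p=2$. In case (i) the remainder in (4.6) is $o(n^{-2\alpha/(2\alpha+1)})$ uniformly over the class, and Lemma 2.2 gives the first claim. Using a nearly minimax estimator as pilot gives

$$\mathcal R_n\le\mathcal R_n^K\le\mathcal R_n+o(n^{-2\alpha/(2\alpha+1)}).$$

For normal errors, $\mathcal R_n\ge cn^{-2\alpha/(2\alpha+1)}$ [Tsybakov (2009), Section 2.6], and the second claim follows. In case (ii) the upper bound comes from (4.6) and Lemma 2.2. The lower bound is Theorem 4.1(ii), applied to one $g\in\mathcal H(\alpha,L)$ with $g^{(k)}\not\equiv0$ on $[0,1]$. □

## 5. Specific kernels

We now take $k=2$, for which the critical exponent is $1/4$. We use the result of Sinai (1992) [see also Isozaki and Watanabe (1994)] that the integral $I(u)$ of a standard Wiener process over $[0,u]$ satisfies

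$$P\big(I\ge-1\text{ on }[0,e^T]\big)=e^{-T/4+o(T)}. \tag{5.1}$$

By scaling, the same holds at every negative level.

**Lemma 5.1.**

(i) *If $K\ge0$ is symmetric and nonincreasing on $[0,1]$, then $\theta\le1/2$.*

(ii) *For $K(u)=(1-|u|)_+$, we have $\theta=1/4$.*

(iii) *For $K(u)=\frac34(1-u^2)_+$, we have $\theta\ge(5\sqrt{15}-\sqrt{11}-12)/16>0.253$.*

**Remarks.** (i) For the continuous kernels in part (i), finite variance thus suffices in (1.9).

(ii) Case (ii) of Corollary 4.1 does occur. Let $K(u)$ be proportional to $|u|^{-1/2}\phi(-a\log|u|)$, where $\phi\ge0$ is smooth with compact support in $(0,\infty)$. Changing $a$ rescales the time of $Z$, so $\theta$ is proportional to $a$. It is finite by Slepian's inequality, and hence can be made arbitrarily small.

*Proof.* Put $\bar W(u)=W(u)-W(-u)$ for $u\ge0$. This is $\sqrt2$ times a standard Wiener process.

(i) The integral $\int K(u/N)\,dW(u)$ is $K(0)$ times a weighted average of $\bar W$ over $[0,N]$. So $Z\ge-\delta$ on $[0,T]$ whenever $\bar W\ge-\delta/K(0)$ on $[0,e^T]$. By the reflection principle the latter event has probability of order $e^{-T/2}$.

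(ii) Here $Z(y)=\sqrt2\,e^{-3y/2}I(e^y)$, where $I$ is the integral of $\bar W/\sqrt2$. Thus (5.1) gives $\theta_\delta\le1/4$ for every $\delta>0$. Conversely, Slepian's inequality gives

$$P\big(I\ge-1\text{ on }[0,e^T]\big)\ge P\big(I\ge-1\text{ on }[0,1]\big)\,q_0(T),$$

so that $q_0(T)\le e^{-T/4+o(T)}$.

Let $c=\int_{1/e\le|u|\le1}K>0$ and $f'(u)=(\delta/c)|u|^{-1/2}\mathbf 1\{1/e\le|u|\le e^T\}$. Subtracting $f$ from $W$ lowers $Z$ by at least $\delta$ on $[0,T]$, and $\mathcal E(f)=2\delta^2(T+1)/c^2$. By (2.6),

$$q_\delta(T)\le q_0(T)^{1-\delta}e^{\delta(T+1)/c^2}.$$

Hence $\theta_\delta\ge(1-\delta)/4-\delta/c^2$. Now let $\delta\to0$.

(iii) For $0<\mu<\nu$, let $\theta(\mu,\nu)$ be defined as in (1.8) for a stationary Gaussian process with correlation

$$\varrho_{\mu,\nu}(y)=\frac{\nu e^{-\mu y}-\mu e^{-\nu y}}{\nu-\mu}=e^{-\mu y}\Big(1+\mu\int_0^ye^{-(\nu-\mu)z}dz\Big),\qquad y\ge0 .$$

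The variance does not affect this exponent, and $\theta(a\mu,a\nu)=a\theta(\mu,\nu)$. By (2.5), a kernel proportional to $(1-|u|^j)_+$ gives the correlation $\varrho_{1/2,\,j+1/2}$. So part (ii) says that $\theta(\mu,3\mu)=\mu/2$, and we have to bound $\theta(1/2,5/2)=\theta(1,5)/2$. Since $\varrho_{\mu,\nu}$ decreases in $\nu$, Slepian's inequality gives

$$\theta(\mu,\nu)\ge\mu/2\qquad\text{for }\nu\ge3\mu . \tag{5.2}$$

We improve (5.2) by interpolating between two such processes. Suppose $\mu\nu=5$ and put $c=\mu+\nu$. The process is realized by the stationary solution of

$$d\dot U=-(c\dot U+5U)\,dy+dW,\qquad dU=\dot U\,dy .$$

Here $U(0)$ and $\dot U(0)$ are independent centered normal variables with variances $1/(10c)$ and $1/(2c)$. As reference measure on paths over $[0,T]$, take Lebesgue measure for $(U(0),\dot U(0))$ and Wiener measure for the increments of $\dot U$. By Girsanov's formula, the density of the process is

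$$\varphi_c=\frac{c\sqrt5}{\pi}\exp\Big(-c\dot U(0)^2-5cU(0)^2-\int_0^T(c\dot U+5U)\,d\dot U-\frac12\int_0^T(c\dot U+5U)^2dy\Big).$$

Under the reference measure, $2\int_0^T\dot U\,d\dot U=\dot U(T)^2-\dot U(0)^2-T$. Consequently

$$\varphi_c=c\,\Psi_0\exp\big(cT/2-c\Psi_1-c^2\Psi_2\big),$$

where $\Psi_0>0$ does not depend on $c$, and

$$\Psi_1=\frac12\sum_{y\in\{0,T\}}\big(\dot U(y)^2+5U(y)^2\big)\ge0,\qquad \Psi_2=\frac12\int_0^T\dot U^2dy .$$

The pair $(1,5)$ has $c=6$. The pairs $(\sqrt{5/3},\,3\sqrt{5/3})$ and $(4-\sqrt{11},\,4+\sqrt{11})$ have product $5$, satisfy $\nu\ge3\mu$, and have sums $c_1=4\sqrt{5/3}$ and $c_2=8$. Since

$$\tfrac34c_1^2+\tfrac14c_2^2=36,\qquad \tfrac34c_1+\tfrac14c_2=2+\sqrt{15}<6,$$

we obtain the pointwise bound

$$\varphi_6\le Ce^{(4-\sqrt{15})T/2}\,\varphi_{c_1}^{3/4}\varphi_{c_2}^{1/4},$$

with $C$ independent of $T$. Integrate over the event $\{U\ge-\delta\text{ on }[0,T]\}$ and apply Hölder's inequality. Letting $T\to\infty$ and then $\delta\to0$, and using (5.2), we find

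$$\theta(1,5)\ge\frac38\sqrt{5/3}+\frac18(4-\sqrt{11})-\frac12(4-\sqrt{15})=\frac{5\sqrt{15}-\sqrt{11}-12}8 .\qquad\square$$

**Theorem 5.1.** *Let $g\in C^2(J)$, let the errors have finite variance, and take $\mathcal B_n=[n^{-1}\log n,\ n^{-1/5}]$.*

(i) *For the Epanechnikov kernel and every estimator $\tilde g$, the rule (1.6) satisfies, for large $n$ and all $t\in[0,1]$,*

$$E\big(\hat g(t,\hat b_t)-g(t)\big)^2\le E\big(\tilde g(t)-g(t)\big)^2+Cn^{-1.002}.$$

*The constant does not depend on $\tilde g$, and depends on $g$ only through a bound on $\|g\|_2$.*

(ii) *For the triangular kernel, $E\int_0^1D_n^2=n^{-1+o(1)}$ unless $g$ is affine on $[0,1]$.*

(iii) *For both kernels, the rule with the polynomial pilot has $\mathrm{IMSE}=O(n^{-2\alpha/(2\alpha+1)})$ uniformly over $\mathcal H(\alpha,L)$, for every $\alpha>2$ and $L>0$.*

*Proof.* We have $N_n=n^{4/5}$ and $\Lambda_n=n^{4/5}/\log n$. Part (i) is (4.6) with $p=2$ and $\gamma=0.253$, since $\frac45\cdot1.253>1.002$. Part (ii) is (1.9) with $\theta=1/4$. Part (iii) follows from Corollary 4.1(i), because $\theta\ge1/4>\theta^*(\alpha)$. □

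## 6. Discussion

Müller and Stadtmüller (1987, Section 6) point out that, for smoother curves, their variable bandwidth estimator of order $k$ has a worse rate than a fixed bandwidth estimator of order $k+2$. Our results show that this is a consequence of aiming at a nonrandom bandwidth. For $k=2$ and a continuous kernel, the rate $n^{-8/9}$ of a fourth order kernel is reached as soon as $\theta>1/9$. For the Epanechnikov kernel, Theorem 5.1(i) shows that restricting attention to estimators of the form (1.2) costs only $o(1/n)$ in mean squared error.

The rule (1.6) takes its accuracy from the pilot, and we do not claim that it improves on the pilot. Its role is to show that the lower bounds for local bandwidth choice are attained from the data. The function $t\mapsto\hat b_t$ may be very irregular, and we have not studied finite samples. The convergence in Corollary 3.1 holds for fixed $g$. It cannot be uniform over balls of $C^k$, because $N_n^{-1}$ is the minimax rate there for normal errors; this is superefficiency in the sense of Brown, Low and Zhao (1997). For continuous kernels and $\underline b_n=n^{-1}\log n$, Lemma 2.2 and (4.6) give a uniform polynomial gain on each $\mathcal H(\alpha,L)$ with $\alpha>k$.

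We have not determined the exact rate when $\theta>p/2$, when $m_K=0$, or when $K$ has jumps. Theorem 3.1 and Corollary 3.1 still apply in these cases. We have also not identified the factor $\Lambda_n^{o(1)}$ in (1.9).
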